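\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\def\mR{\mathbb{R}}
\def\bx{{\pmb x}}
\def\by{{\pmb y}}
\def\bz{{\pmb z}}
\def\bp{{\pmb p}}
\def\bxi{{\pmb \xi}}
\def\bet{{\pmb \eta}}
\def\cA{\mathcal{A}}

\begin{document}
\title{Localizing $k$ Radiation Sources of Unknown Intensity in a Bounded Region of Space, with Placement Tolerance, Takes $8k-\Theta(k^{2/3})$ Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One radiation source of unknown intensity can be localized in $\mR^N$ with $N+1$ sensors, one for each unknown. We show that this economy does not extend to $k$ sources, and we find what replaces it. The signal law is $e^{-\alpha d}/d^2$ with known $\alpha\ge0$. The mean counts must determine every configuration of at most $k$ sources in a prescribed bounded open region, and must still do so after small errors in sensor placement. In $\mR^3$ the least number of sensors is $8k-\Theta(k^{2/3})$, although there are only $4k$ unknowns. In $\mR^2$ it lies between $4k-\log_2(k+1)$ and $4k-1$, and equals $4k-1$ when $k$ is a power of two. The planar lower bound holds for every placement, and the spatial one for almost every placement.
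\end{abstract}

\section{Introduction}
\IEEEPARstart{E}{arlier} work on the localization of a radioactive source showed that $N+1$ sensors suffice in $\mR^N$ when the source has known intensity and lies in their open convex hull \cite{BDMB}. Baidoo-Williams \cite{BW} extended this to unknown intensity, where $N+1$ is exactly the number of unknowns. It is natural to hope that $k$ sources can be localized with $(N+1)k$ sensors. The question matters at a port of entry, where a hostile actor is free to divide the material among several containers.

General identifiability theory leaves a factor of two open. For $k$ weighted points, $(N+1)k$ continuous measurements are necessary, and about twice as many generic analytic measurements suffice \cite{Sontag,Amir}. Sharp counts are known for heat sources when each sensor records a whole time trace \cite{JZ}. Here each sensor supplies a single number.

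The closest results concern $m$-regular maps, which send any $m$ distinct points to linearly independent vectors. A $2k$-regular sensor response determines $k$ sources. Buczy\'nski, Januszkiewicz, Jelisiejew and Micha{\l}ek \cite{BJJM} construct $m$-regular maps $\mR^2\to\mR^{2m-1}$ and $\mR^3\to\mR^{4m-4}$, and improve the latter for $m\le9$. Lower bounds are given in \cite{CH,BLZ}. Neither kind of result settles our question. The constructions are not radiation responses, and the lower bounds allow coefficients of arbitrary sign, whereas intensities are positive.

The contributions, for every known $\alpha\ge 0$, are the following.
\begin{enumerate}
\item In $\mR^3$, almost every layout of at most $8k-16(3k)^{2/3}$ sensors confuses two configurations of at most $k$ sources, in every open region.
\item The order of the second term is correct. For each bounded region, an open set of layouts of $\lfloor 8k-(2k)^{2/3}\rfloor$ sensors determines all such configurations. The main step bounds the dimension of the local multipoles of rank $m$. It also lowers the $4m-4$ of \cite{BJJM} to $\lfloor4m-m^{2/3}\rfloor$.
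\item In $\mR^2$, every layout needs at least $4k-\nu(k)$ sensors, where $\nu(k)$ is the number of ones in the binary expansion of $k$. For each bounded region, an open set of layouts of $4k-1$ sensors suffices.
\end{enumerate}

Section \ref{sps} states the problem. Section \ref{scost} relates it to the likelihood and develops the tools. Section \ref{smain} proves the main results, Section \ref{sex} gives examples, and Section \ref{scon} concludes.

\section{Problem Statement}\label{sps}
Let $N\in\{1,2,3\}$ and
\[
g(\bx)=\frac{e^{-\alpha\|\bx\|}}{\|\bx\|^2}.
\]
A \emph{layout} is a tuple $X=(\bx_1,\dots,\bx_n)$ of sensor positions in $\mR^N$. Its response is $f_X(\by)=(g(\bx_i-\by))_{i=1}^n$. For a signed measure $\sigma=\sum_l c_l\delta_{\by_l}$ we write $\sigma(h)=\sum_l c_lh(\by_l)$. A \emph{$k$-configuration} is a measure $\mu=\sum_l A_l\delta_{\by_l}$ with at most $k$ atoms and intensities $A_l>0$.

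\begin{assumption}
The counts $s_i$ are independent Poisson variables with means $\lambda_i(\mu)=\mu(f_X)_i+b_i$. The attenuation $\alpha\ge0$ and the background rates $b_i\ge0$ are known.
\end{assumption}
\begin{assumption}
The sources form a $k$-configuration in a nonempty open set $\Omega\subset\mR^N$, and no source coincides with a sensor. No lower bound on their separation is imposed.
\end{assumption}

We say that $X$ \emph{resolves $k$ sources in $\Omega$} if $\mu\mapsto\mu(f_X)$ is injective on these configurations. It does so \emph{with tolerance} if all layouts sufficiently close to $X$ do so too.

\begin{problem}
For bounded $\Omega$, find the least number $n_N(k)$ of sensors that can resolve $k$ sources in $\Omega$ with tolerance.
\end{problem}

The number $n_N(k)$ may depend on $\alpha$ and $\Omega$, but our bounds do not. The setting of \cite{BW}, in which $\Omega$ is the open convex hull of the sensors, is treated in Remark \ref{rhull}.

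\section{The profit function and its degeneracies}\label{scost}
The profit function of \cite{BW} extends to several sources as
\[
J(\mu)=\sum_{i=1}^n \bigl(s_i\log\lambda_i(\mu)-\lambda_i(\mu)\bigr).
\]
In the noise free case $s_i=\lambda_i(\mu^*)$, its global maximizers are the configurations with $\mu(f_X)=\mu^*(f_X)$. Thus the maximizer is unique for every $\mu^*$ exactly when $X$ resolves $k$ sources. Otherwise two configurations give the same distribution of counts, and no estimator can tell them apart.

\subsection{Generic sensor positions}
The first lemma is a form of the dimension count in \cite{Sontag,Amir}.

\begin{lemma}\label{lwit}
Let $\mathcal S$ be a finite union of smooth manifolds of dimension less than $n$. For each of these manifolds, let $F(\theta,\bx)$ be smooth on an open subset of its product with $\mR^N$. Suppose that each $F(\theta,\cdot)$ is analytic and vanishes on no nonempty open set. Then for almost every $(\bx_1,\dots,\bx_n)$, no $\theta\in\mathcal S$ has $F(\theta,\bx_i)=0$ for all $i$.
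\end{lemma}
\begin{proof}
A zero of $F(\theta,\cdot)$ has finite order. So at a zero there is a multi-index $\beta$ with $\partial_\bx^\beta F=0$ and $\nabla_\bx\partial_\bx^\beta F\ne0$. Fix $\beta_1,\dots,\beta_n$ and impose these conditions at $\bx_1,\dots,\bx_n$. They define a manifold of tuples $(\theta,\bx_1,\dots,\bx_n)$ of codimension $n$, hence of dimension less than $Nn$. Its projection to $\mR^{Nn}$ is null. There are countably many choices of the $\beta_i$.
\end{proof}

Write $\bxi=(\xi_1,\bxi')$. On the half-space $\xi_1>0$, define the far-field law
\[
G(\bxi)=\begin{cases}\|\bxi\|^{-2},&\alpha=0,\\[2pt]
\xi_1^{-2}\exp\bigl(-\alpha\|\bxi'\|^2/(2\xi_1)\bigr),&\alpha>0.\end{cases}
\]

\begin{lemma}\label{lind}
(a) If $p$ is a nonzero polynomial, then $p(\partial)G\not\equiv0$.

(b) If $\bz_1\ne\bz_2$ in $\mR^3$, the functions $\bx\mapsto\partial^\beta g(\bx-\bz_j)$, over all $\beta$ and $j=1,2$, are linearly independent.
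\end{lemma}
\begin{proof}
(a) Let $\alpha=0$ and $q=\|\bxi\|^2$. By homogeneity we may take $p$ homogeneous. Write $p=q^jp_0$ with $q\nmid p_0$. Since $\Delta q^{-a}=2a(2a+2-N)q^{-a-1}$ and $N\le3$, the function $\Delta^jq^{-1}$ is a nonzero multiple of $q^{-1-j}$. Repeated differentiation gives
\[
p_0(\partial)q^{-1-j}=\frac{\kappa p_0+q\,p_1}{q^{1+j+\deg p_0}}
\]
with a constant $\kappa\neq0$ and a polynomial $p_1$. The numerator is nonzero because $q\nmid p_0$.

Let $\alpha>0$. The Fourier transform of $G$ in $\bxi'$ is a constant times $\xi_1^\gamma e^{-b\xi_1}$, where $\gamma=(N-5)/2<0$ and $b=\|\omega\|^2/(2\alpha)$. If $p(\partial)G=0$, then $p(\partial_1-b,i\omega)\xi_1^\gamma=0$ for every $\omega$. The derivatives of $\xi_1^\gamma$ are linearly independent, so $p=0$.

(b) Let $p\ne0$ have degree $d$ and top-degree part $p^*$. As $\bx\to0$,
\[
p(\partial)g(\bx)=p^*(\partial)\|\bx\|^{-2}+O(\|\bx\|^{-1-d}).
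\]
The first term is homogeneous of degree $-2-d$, and is nonzero by the case $\alpha=0$ of (a). So a nontrivial combination of the given functions is unbounded near $\bz_1$ or near $\bz_2$.
\end{proof}

\subsection{Limits of collapsing sources}
Let $R=\mR[y_1,\dots,y_N]$. A \emph{multipole} is a functional $P(h)=\sum_\beta p_\beta\partial^\beta h(0)$ with finitely many terms. Its \emph{order} is the largest $|\beta|$ that occurs. For $a\in R$ put $(aP)(h)=P(ah)$, and let $I_P=\{a:aP=0\}$. The \emph{rank} of $P$ is
\[
r(P)=\dim RP=\dim R/I_P,
\]
which is also the rank of the form $(a,b)\mapsto P(ab)$.

Suppose $P\neq0$ has order $d$. Choose a monomial of degree $d$ that $P$ does not kill, and multiply $P$ by its factors one at a time. This gives multipoles of orders $d,d-1,\dots,0$, so $d<r(P)$. Hence
\[
\cA_m=\{P:r(P)\le m\}
\]
is an algebraic cone in a finite-dimensional space. It plays the role of the areole in \cite{BJJM}. Put
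\begin{gather*}
D_1(m)=m,\qquad D_2(m)=2m-1,\\
D_3(m)=\lfloor4m-m^{2/3}\rfloor.
\end{gather*}

\begin{lemma}\label{ldim}
For $m\ge1$, $\dim\cA_m\le D_N(m)$.
\end{lemma}
The planar case is known \cite{BJJM}, and the tangent condition (\ref{tan}) is standard for $i=0$ \cite{IK}. The saving for $N=3$ comes from using it for all $i$.

\begin{proof}
Partition $\cA_m\setminus\{0\}$ into finitely many smooth semialgebraic manifolds on which the order $d$ and the rank $r\le m$ are constant. Let $S$ be one of them.

If $N=2$, rotate the coordinates so that $P(y_1^d)\ne0$ at some point of $S$. This is possible because powers of linear forms span the forms of degree $d$. Shrink $S$ so that the inequality holds throughout. For every $N$, semicontinuity of rank lets us shrink $S$ to a nonempty open subset on which all the ranks $r(y_j^iP)$ are constant. Fix $P\in S$, with tangent space $T$. Every $Q\in T$ has order at most $d$.

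\emph{Step 1: slicing by a coordinate.} Let $u$ be a coordinate, with $u=y_1$ if $N\le2$, and put $I_i=I_{u^iP}$. Then
\begin{equation}\label{tan}
Q(u^iab)=0\qquad(Q\in T,\ a,b\in I_i).
\end{equation}
To see this, take a curve $P_\tau$ in $S$ through $P$ with velocity $Q$. Modulo monomials of degree above $d$, the forms $(a,b)\mapsto P_\tau(u^iab)$ are matrices of constant rank. So $a$ extends to a smooth curve $a_\tau$ in their kernels. Differentiate $P_\tau(u^ia_\tau b)=0$ and use $b\in I_i$ to get (\ref{tan}).

Let $\bar R=R/(u)$, let $J_i$ be the image of $I_i$ in $\bar R$, and let
\[
\ell_i=\dim\bar R/J_i=r(u^iP)-r(u^{i+1}P).
\]
Then $\sum_{i=0}^d\ell_i=r$. Also $\ell_0\ge\ell_1\ge\cdots$, because the ideals $I_i$ increase.

Put $T_i=\{Q\in T:u^iQ=0\}$, so that $T_0=0$ and $T_{d+1}=T$. By (\ref{tan}), the map $Q\mapsto u^iQ$ embeds $T_{i+1}/T_i$ in the space of functionals that kill $(u)+I_i^2$. Therefore
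\begin{equation}\label{slice}
\dim T_{i+1}/T_i\le\dim\bar R/J_i^2 .
\end{equation}

For $N=1$ the right side is $\ell_i$, so $\dim T\le r$. For $N=2$ it is $2\ell_i$. In that case $\ell_d=1$, while $\dim T_{d+1}/T_d\le1$ because $u^dQ$ has order zero or vanishes. So $\dim T\le2r-1$. From now on $N=3$.

\emph{Step 2: the saving in each slice.} If an ideal $J\subset\mR[y,z]$ has finite codimension $\ell$, we claim that
\begin{equation}\label{square}
\operatorname{codim}J^2\le4\ell-\sqrt\ell .
\end{equation}
The case $\ell=0$ is trivial. The initial ideal of $J^2$ contains the square of the initial ideal of $J$, so we may assume that $J$ is monomial. Let its minimal generators be $y^{a_j}z^{b_j}$, where $0=a_0<\dots<a_e$ and $b_0>\dots>b_e=0$.

The squares of these generators generate an ideal of codimension $4\ell$. For $1\le j\le e$, consider the monomials $y^az^b$ with
\[
a_{j-1}+a_j\le a<2a_j,\qquad b_{j-1}+b_j\le b<2b_{j-1}.
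\]
They lie in $J^2$ and are divisible by none of the squares. Different $j$ give disjoint sets. Their total number is
\[
\sum_j(a_j-a_{j-1})(b_{j-1}-b_j)\ge\max(a_e,b_0)\ge\sqrt\ell,
\]
since $\ell\le a_eb_0$. This proves (\ref{square}).

\emph{Step 3: choosing the coordinate.} Let $\Lambda\subset\mathbb N^3$ be the set of exponents of the monomials outside an initial ideal of $I_P$. It has $r$ elements, and these monomials form a basis of $R/I_P$. The Loomis--Whitney inequality \cite{LW} says that $r^2$ is at most the product of the sizes of the three coordinate projections of $\Lambda$. So for some $j$, the projection that forgets $\beta_j$ has at most $r^{2/3}$ elements.

Since $\Lambda$ is closed downwards, that projection is the slice $\{\beta\in\Lambda:\beta_j=0\}$. The monomials of the slice span $R/(I_P+(y_j))$. Taking $u=y_j$ therefore gives $\ell_0\le r^{2/3}$. By (\ref{slice}) and (\ref{square}),
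\[
\dim T\le4r-\sum_i\sqrt{\ell_i}\le4r-\frac r{\sqrt{\ell_0}}\le4r-r^{2/3}.
\]
The last expression increases with $r$.
\end{proof}

The next lemma is an elementary substitute for the compactness of the Hilbert scheme used in \cite{BJJM}.

\begin{lemma}\label{llim}
Let smooth $\mR^n$-valued maps $f_L$ converge to $f$, with all derivatives, uniformly on a cube centered at $0$. Let $\sigma_L$ be nonzero signed measures with at most $m$ atoms, whose supports shrink to $0$. If $\sigma_L(f_L)=0$ for all $L$, then $P(f)=0$ for some nonzero $P\in\cA_m$.
\end{lemma}
\begin{proof}
Let $\Pi$ be the space of polynomials of degree less than $m$ in each variable. It can interpolate any values at $m$ points, so $\sigma_L|_\Pi\ne0$. Rescale these restrictions to norm one, and pass to a subsequence along which they converge to $P_0\neq0$.

On each axis, take as nodes the corresponding coordinates of the atoms of $\sigma_L$, with repetitions, padded with zeros to length $m$. Let $H_L$ be tensor-product Hermite interpolation at these nodes, with values in $\Pi$. Then $\sigma_L(h)=\sigma_L(H_Lh)$ for all smooth $h$.

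Divided differences are averages of derivatives, by the Hermite--Genocchi formula. So if $h_L\to h$ with all derivatives, then $H_Lh_L\to Hh$, where $Hh$ is the part of the Taylor series of $h$ that lies in $\Pi$. Thus $\sigma_L(h_L)\to P(h):=P_0(Hh)$. This $P$ is a nonzero multipole, and $P(f)=0$. The forms $\sigma_L(ab)$ have rank at most $m$, and hence so does their limit $P(ab)$.
\end{proof}

\subsection{A cancelling cluster in space}
Put $m_t=t(t+1)(2t+1)/6$.

\begin{lemma}\label{lclu}
For $t\ge2$ there are distinct points $\bp_1,\dots,\bp_{m_t}\in\mR^3$ and nonzero real numbers $c_1,\dots,c_{m_t}$ such that, for every polynomial $h$ of degree at most $2t-3$:

(a) $\sum_lc_lh(\bp_l)=0$;

(b) if $h$ and $\nabla h$ vanish at every $\bp_l$, then $h=0$.
\end{lemma}
This is a regular cancellation in the terminology of \cite{BM}, where such objects are used to bound tensor rank. The index set below comes from the Gale diagram of a cyclic polytope. The choice was suggested by the known link between simplicial polytopes and arithmetically Gorenstein point sets \cite{MN}, but the proof is direct.

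\begin{proof}
Let $M=2t+1$, and label the vertices of a regular $M$-gon by $0,\dots,2t$. Call a triple of distinct vertices \emph{central} if its three cyclic gaps are all at most $t$. There are $\binom M3-M\binom t2=m_t$ central triples. Put
\begin{align*}
\bp(a,b,c)&=(a+b+c,\ ab+bc+ca,\ abc),\\
V(a,b,c)&=(b-a)(c-b)(c-a),
\end{align*}
and $\gamma_a=(-1)^a\binom{2t}a$. A central triple $a<b<c$ receives the point $\bp(a,b,c)$ and the weight $\gamma_a\gamma_b\gamma_cV(a,b,c)$. The points are distinct and the weights are nonzero. For $\deg h\le2t-3$, the polynomial
\[
W(a,b,c)=V(a,b,c)\,h(\bp(a,b,c))
\]
is alternating and has degree at most $2t-1$ in each variable.

(a) Let $\rho(a,b)$ be the representative of $b-a$ modulo $M$ in $[-t,t]$, divided by $M$. The function
\[
\chi(a,b,c)=\rho(a,b)+\rho(b,c)+\rho(c,a)
\]
is alternating. For $a<b<c$ it equals $1$ if the triple is central and $0$ otherwise. Hence
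\[
6\sum_lc_lh(\bp_l)=\sum_{a,b,c=0}^{2t}\gamma_a\gamma_b\gamma_c\,\chi(a,b,c)\,W(a,b,c).
\]
Each of the three terms of $\chi$ omits one variable. Summation over that variable against $\gamma$ is a finite difference of order $2t$, which kills $W$. So the sum is zero.

(b) For distinct vertices $a,b$, let $\varphi_{ab}(z)=h(\bp(a,b,z))$. We show that $\varphi_{ab}\equiv0$, by downward induction on the cyclic distance $j\le t$ between $a$ and $b$.

Assume $b\equiv a+j$ modulo $M$. Consider the vertices $c\equiv b+i$ with $1\le i\le M-j-1$.
\begin{itemize}
\item For the $j$ values $t+1-j\le i\le t$, the triple is central. So $c$ is a double zero of $\varphi_{ab}$.
\item For the other $2(t-j)$ values, $c$ is at distance greater than $j$ from $a$ (if $i\le t-j$) or from $b$ (if $i>t$). So $\varphi_{ab}(c)=0$, by induction and the symmetry of $\bp$.
\end{itemize}
This gives $2t$ zeros counted with multiplicity, while $\deg\varphi_{ab}\le2t-3$. Hence $\varphi_{ab}\equiv0$.

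It follows that $W$ vanishes on $\{0,\dots,2t\}^3$, so $W=0$. The elementary symmetric polynomials are algebraically independent, so $h=0$.
\end{proof}

\section{The main result}\label{smain}
We first construct good layouts and then prove the lower bounds.

\begin{theorem}\label{tup}
Let $\alpha\ge0$, let $\Omega\subset\mR^N$ be bounded, and let $n\ge D_N(m)$. There is a nonempty open set of layouts $X$ of $n$ sensors outside $\Omega$ such that $\sigma(f_X)\ne0$ for every nonzero signed measure $\sigma$ with at most $m$ atoms in $\Omega$.
\end{theorem}
\begin{proof}
Apply Lemma \ref{lwit} to the unit sphere of $\cA_m$, with $F(P,\bxi)=P(G(\bxi-\cdot))$ on $\xi_1>0$. Its hypotheses hold by Lemmas \ref{lind}(a) and \ref{ldim}. We obtain points $\bxi_1,\dots,\bxi_n$ in the half-space such that $f(\bet)=(G(\bxi_i-\bet))_{i=1}^n$ satisfies
\begin{equation}\label{good}
P(f)\ne0\qquad\text{for all nonzero }P\in\cA_m.
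\end{equation}

We now pass from $G$ to $g$. For $\alpha=0$, put $S_L\bxi=L\bxi$ and $G_L=G$. For $\alpha>0$, put $S_L\bxi=(L^2\xi_1,L\bxi')$ and
\[
G_L(\bxi)=L^4e^{\alpha L^2\xi_1}g(S_L\bxi).
\]
With $\theta=\|\bxi'\|^2/(L\xi_1)^2$, this equals
\[
\frac1{\xi_1^2(1+\theta)}\exp\left(-\frac{\alpha\|\bxi'\|^2}{\xi_1(1+\sqrt{1+\theta})}\right).
\]
In both cases $G_L\to G$ as $L\to\infty$, with all derivatives, locally uniformly on the half-space. In both cases
\begin{equation}\label{fac}
g(S_L\bxi-S_L\bet)=a_L(\bxi)\,b_L(\bet)\,G_L(\bxi-\bet)
\end{equation}
for some positive functions $a_L$ and $b_L$.

Consider the open set of layouts $(S_L\tilde\bxi_i)_i$ with $\|\tilde\bxi_i-\bxi_i\|<1/L$. For large $L$ these sensors lie outside $\Omega$. Suppose that for every large integer $L$, one of these layouts annihilates a nonzero measure with at most $m$ atoms in $\Omega$. Move its atoms by $S_L^{-1}$ and multiply its weights by $b_L$. By (\ref{fac}), the resulting measure $\sigma_L$ annihilates $f_L=(G_L(\tilde\bxi_i-\cdot))_i$.

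The support of $\sigma_L$ lies in $S_L^{-1}\Omega$, which shrinks to $0$. Also $f_L\to f$ near $0$ with all derivatives. Lemma \ref{llim} now contradicts (\ref{good}).
\end{proof}

When $\Omega$ is a ball in $\mR^3$, the map $f_X$ is $m$-regular on a copy of $\mR^3$. This gives the improvement of \cite{BJJM} mentioned in the introduction.

\begin{theorem}\label{tspace}
Let $N=3$, $\alpha\ge0$, $t\ge2$ and $n\le2\binom{2t}3$. Almost every layout $X$ of $n$ sensors has the following property. Every nonempty open set contains two configurations $\mu,\mu'$ of $m_t$ sources each, with disjoint supports, such that $\mu(f_X)=\mu'(f_X)$.
\end{theorem}
\begin{proof}
Put $d=2t-3$ and $D=\binom{2t}3$, the number of multi-indices $\beta$ with $|\beta|\le d$. For $\bz_1\neq\bz_2$, define $\mathcal J:\mR^D\times\mR^D\to\mR^n$ by
\[
\mathcal J(v^1,v^2)=\sum_{j=1}^2(-1)^j\sum_{|\beta|\le d}\frac{v^j_\beta}{\beta!}\,\partial^\beta f_X(\bz_j).
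\]
By Lemma \ref{lind}(b) and $n\le2D$, some $n\times n$ minor of $\mathcal J$ is a nonzero analytic function of $X$. Its domain $(\mR^3\setminus\{\bz_1,\bz_2\})^n$ is connected, so $\mathcal J$ is onto for almost every $X$. Outside one null set of layouts, this holds for all pairs of distinct rational points. Fix such a layout. Choose distinct rational $\bz_1,\bz_2$ in the given open set and off the sensors, and let $K$ be a linear right inverse of $\mathcal J$.

Consider the moment map
\[
(c_l,\bp_l)_{l=1}^{m_t}\longmapsto\Bigl(\sum_lc_l\bp_l^\beta\Bigr)_{|\beta|\le d}\in\mR^D.
\]
It vanishes at the cluster of Lemma \ref{lclu}, by part (a). A covector on $\mR^D$ is a polynomial $h$ of degree at most $d$. It kills the image of the differential exactly when $h(\bp_l)=0$ and $c_l\nabla h(\bp_l)=0$ for all $l$. So the differential is onto, by part (b).

Hence there are continuous functions $c_l(u),\bp_l(u)$, defined on a closed ball $B$ about $0$ in $\mR^D$, whose moment vector is $u$. We take $B$ so small that the points stay distinct and the weights keep their signs.

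For $u^1,u^2\in B$ and small $\epsilon>0$, put
\[
\sigma=\sum_{j=1}^2(-1)^j\sum_lc_l(u^j)\,\delta_{\bz_j+\epsilon\bp_l(u^j)}.
\]
The two clusters have opposite signs. So $\sigma$ has exactly $m_t$ positive and $m_t$ negative atoms, all in the open set and off the sensors. Taylor's theorem gives
\[
\sigma(f_X)=\mathcal J\bigl((\epsilon^{|\beta|}u^j_\beta)_{j,\beta}\bigr)+\epsilon^{d+1}E_\epsilon(u^1,u^2).
\]
Here $E_\epsilon$ is continuous on $B\times B$, and $\|E_\epsilon\|\le C$ with $C$ independent of small $\epsilon$.

For $v\in\mR^n$ with $\|v\|\le C$, set $u^j_\beta(v)=\epsilon^{d+1-|\beta|}(Kv)^j_\beta$. Every exponent is positive, so $u^j(v)\in B$ once $\epsilon$ is small. Then
\[
\sigma(f_X)=\epsilon^{d+1}\bigl(v+E_\epsilon(u^1(v),u^2(v))\bigr).
\]
The map $v\mapsto-E_\epsilon(u^1(v),u^2(v))$ sends the ball $\|v\|\le C$ into itself. By Brouwer's theorem it has a fixed point, and there $\sigma(f_X)=0$. Take $\mu$ and $\mu'$ to be the positive and negative parts of $\sigma$.
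\end{proof}

For the plane we use a classical fact. Let $\mathcal C_k$ be the space of $k$-element subsets of an open disc. Let $\zeta$ be the rank $k$ bundle whose fiber over a subset consists of the real functions on it. Then $\zeta\oplus\zeta$ is trivial, and the Stiefel--Whitney class $w_{k-\nu(k)}(\zeta)$ is nonzero \cite{Fuks,CH}. Multiples of $\zeta$ are used in the same way in \cite{Vas,BLZ}, for smooth maps with nondegenerate tangent spaces. We need only continuity and injectivity.

\begin{theorem}\label{tplane}
Let $f$ be a continuous map from an open disc to $\mR^n$. If $\mu\mapsto\mu(f)$ is injective on the $k$-configurations in the disc, then $n\ge4k-\nu(k)$.
\end{theorem}
\begin{proof}
Let $E=\zeta^{\oplus3}$. A vector $v\in E$ over $Y\in\mathcal C_k$ assigns a pair $(a_\by,{\pmb u}_\by)\in\mR\times\mR^2$ to each $\by\in Y$. Choose a continuous function $\epsilon(Y)\in(0,1)$ that is less than the distance from $Y$ to the boundary, and less than half of every distance within $Y$. For a unit vector $v$, put
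\[
\mu_v=\sum_{\by\in Y}(1+\epsilon a_\by)\,\delta_{\by+\epsilon{\pmb u}_\by}.
\]
The $k$-configurations $\mu_v$ and $\mu_{-v}$ are distinct. So $v\mapsto\mu_v(f)-\mu_{-v}(f)$ is a continuous odd map from the sphere bundle of $E$ to $\mR^n\setminus\{0\}$.

This map is a nowhere zero section of $n$ copies of the tautological line bundle over the projective bundle $\mathbb P(E)$. If $\tau$ is the first Stiefel--Whitney class of that line bundle, it follows that $\tau^n=0$.

By the projective bundle formula, integration along the fiber sends $\tau^{3k-1+j}$ to the degree $j$ part of $w(E)^{-1}$. Since $E\oplus\zeta$ is trivial, $w(E)^{-1}=w(\zeta)$. Taking $j=k-\nu(k)$ gives $\tau^{4k-\nu(k)-1}\ne0$. Hence $n\ge4k-\nu(k)$.
\end{proof}

\begin{theorem}\label{tmain}
For every $\alpha\ge0$, every nonempty bounded open $\Omega\subset\mR^N$ and every $k\ge1$,
\begin{gather*}
n_1(k)=2k,\\
4k-\nu(k)\le n_2(k)\le4k-1,\\
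8k-16(3k)^{2/3}<n_3(k)\le8k-(2k)^{2/3}.
\end{gather*}
In particular, $n_2(k)=4k-1$ when $k$ is a power of two, and $n_3(k)=8k-\Theta(k^{2/3})$.
\end{theorem}
\begin{proof}
The difference of two distinct $k$-configurations is a nonzero measure with at most $2k$ atoms. So Theorem \ref{tup} with $m=2k$ gives the three upper bounds.

For $N=1$, the configurations with exactly $k$ sources form a manifold of dimension $2k$, and invariance of domain gives $n\ge2k$. For $N=2$, apply Theorem \ref{tplane} to a disc in $\Omega$ that contains no sensor.

Let $N=3$. For $k<5$ the lower bound is negative. Otherwise choose $t\ge2$ with $m_t\le k<m_{t+1}$, so that $k\le m_t+t^2+2t$. Direct calculation gives
\[
2\tbinom{2t}3=8m_t-8t^2\ge8k-16t(t+1).
\]
Moreover $(t(t+1))^{3/2}\le t(t+1)(t+\frac12)=3m_t\le3k$. Thus Theorem \ref{tspace} applies whenever $n\le8k-16(3k)^{2/3}$. The resolving layouts then form a null set, which contains no nonempty open set.
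\end{proof}

\begin{remark}\label{rhull}
The lower bounds hold for all open regions at once. They therefore apply when $\Omega$ is the open convex hull of the sensors, provided it is nonempty. In particular, no planar layout of $3k$ sensors extends the guarantee of \cite{BW} to any $k\ge2$.

In space, almost every layout of $n\ge8k$ sensors resolves $k$ sources in all of $\mR^3$. To see this, apply Lemma \ref{lwit} to the signed measures with $j\le2k$ distinct atoms and nonzero weights satisfying $\sum c_l^2=1$. These form manifolds of dimension $4j-1<8k$. The field $\sum c_lg(\bx-\by_l)$ is unbounded and analytic on a connected set, so it vanishes on no open set.

Suppose, then, that $n\ge4$ sensor positions in $\mR^3$ are drawn from any joint density. They resolve $k$ sources in their open convex hull with probability $0$ if $n\le8k-16(3k)^{2/3}$, and with probability $1$ if $n\ge8k$.
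\end{remark}

\section{Examples}\label{sex}
\emph{Six sensors and two sources.} Let $N=2$ and $\alpha=0$. Place sensors on the unit circle at the angles $\pm30^\circ$, $\pm90^\circ$ and $\pm150^\circ$. Compare
\begin{align*}
\mu&=104\,\delta_{(1/2,0)}+241\,\delta_{(-1/4,0)},\\
\mu'&=104\,\delta_{(-1/2,0)}+241\,\delta_{(1/4,0)}.
\end{align*}
They agree at $\pm90^\circ$ by symmetry. At $\pm30^\circ$, unit sources at $(a,0)$ and $(-a,0)$ differ by $2\sqrt3\,a/(1-a^2+a^4)$. The two configurations therefore differ by $2\sqrt3\,(104\cdot\frac8{13}-241\cdot\frac{64}{241})=0$. The same holds at $\pm150^\circ$. Theorem \ref{tplane} shows that no rearrangement of the six sensors removes all such ambiguities.

\emph{The convex hull in the plane.} For $\alpha=0$, any $4k-1$ distinct sensors on the unit circle resolve $k$ sources in the whole open disc. This follows from a Prony-type argument. Identify $\mR^2$ with $\mathbb C$. The difference of two fields has the form $\sum_l c_l|e^{i\theta}-y_l|^{-2}$, with at most $2k$ distinct points $y_l$. Over a common denominator, its numerator is a trigonometric polynomial of degree at most $2k-1$. With $4k-1$ zeros it vanishes identically. The Fourier series of the Poisson kernel then gives
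\[
\sum_l\frac{c_l}{1-|y_l|^2}\,y_l^j=0\qquad(j\ge0),
\]
and Vandermonde's determinant forces every $c_l=0$. So for $\alpha=0$ and $k$ a power of two, $4k-1$ is also the exact minimum in the convex hull setting of \cite{BW}. For $k=1$ this is the count $N+1=3$.

\emph{Counts in space.} For $t=2$, Lemma \ref{lclu} gives the points $(4,3,0)$, $(5,6,0)$, $(6,8,0)$, $(7,14,8)$, $(8,19,12)$, with weights proportional to $2,-3,2,-3,2$. For $t=5,10,30$, Theorems \ref{tup} and \ref{tspace} give the following bounds.
\begin{center}
\begin{tabular}{rrrr}
\hline
$k$ & unknowns & $n_3(k)\ge$ & $n_3(k)\le$\\
\hline
55 & 220 & 241 & 417\\
385 & 1540 & 2281 & 2995\\
9455 & 37820 & 68441 & 74930\\
\hline
\end{tabular}
\end{center}

\section{Conclusion}\label{scon}
For $N=2,3$, the count of $N+1$ sensors per source does not survive the passage to many sources. With placement tolerance and a bounded region, the cost per source tends to $2$, $4$ and $8$ in dimensions $1$, $2$ and $3$. In space the correction to $8k$ has order exactly $k^{2/3}$.

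These results concern worst-case uniqueness. The ambiguous sources of Theorem \ref{tspace} are tightly clustered. The sensors of Theorem \ref{tup} lie far from the region and on one side of it. We make no claim about their sensitivity to noise, or about false stationary points of the likelihood. Three questions remain open: the size of the constant in the $k^{2/3}$ term, the exact planar count when $k$ is not a power of two, and whether a null set of exactly tuned spatial layouts can beat the lower bound.

\end{document}
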